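# When Width Matters: The Implicit Loss of Saturated Two-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow on the first layer of a two-layer network when the sample size $n$, dimension $d$ and width $h$ grow proportionally. The exact risks known in this limit are those of least squares or ridge regression, and they do not depend on the width. We show that width does matter when the initial weights have entries of order one. For a sigmoidal activation with a linear term and $d<n$, the flow on the squared loss interpolates the data but predicts like a linear M-estimator for a *different, explicit loss*. We derive its exact risk, which depends on $h/n$ and on the law of the noise beyond its variance. As the scale grows or the width shrinks, least squares turns into $\ell_4$ regression for arctan and into $\ell_\infty$ regression for tanh. The interpolating network can then have vanishing risk on problems where no kernel regression does, although its weights barely move.

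## 1 Introduction

Ba et al. (2020) computed the risk of two-layer networks trained on noisy linear data when $d/n\to\gamma_1$ and $h/n\to\gamma_2$. Training the second layer produces double descent in $\gamma_2$. For the first layer they considered a very small and a very large initialization, and in both cases they reported a risk that does not involve $\gamma_2$. Their argument for large initialization rests on saturation: almost all pre-activations lie where the activation is nearly affine, so the tangent kernel hardly changes.

Suppose, however, that the activation has the same slope at $+\infty$ and $-\infty$. The saturated neurons then contribute only a linear kernel, which cannot fit noisy labels when $d<n$. The noise has to be fitted by the few neurons that are not saturated. This leads to our question.

*What do the unsaturated neurons do to the risk, and can they make it depend on the width?*

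Let the initial weights be $\mathcal N(0,s^2)$. Each sample has about $h/(s\sqrt d)$ unsaturated neurons, and changing its prediction by a constant requires the full range of about $\sqrt h$ neurons. The two counts match when $s$ is of order one. Our results describe this scale and its neighbourhood.

- The flow interpolates arbitrary labels of bounded mean square. For $d<n$, it predicts on fresh inputs like the linear M-estimator with an explicit convex loss $\rho_\kappa$, where $\kappa=s\sqrt{2\pi d/h}$ (Theorem 2).
- We compute the limiting risk. It is the least squares risk as $\kappa\to0$. As $\kappa\to\infty$ it is the risk of $\ell_{k+2}$ regression, where $k$ is the decay exponent of the sigmoid's derivative (Theorems 4 and 5).
- Under Gaussian noise, every finite $\gamma_2$ is strictly worse than $\gamma_2=\infty$. Under sign noise with $\gamma_1\le1/2$, narrow tanh networks have risk tending to zero. For a suitable activation the risk has infinitely many descents in $\gamma_2$ (Corollaries 6–8).

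### 1.1 Related Works

**Exact risk of linearized networks.** In high dimensions the nonlinear part of a kernel acts as a ridge penalty (El Karoui, 2010; Liang and Rakhlin, 2020). Montanari and Zhong (2022) proved this for the neural tangent model with $hd\gg n$. Bartlett et al. (2021) survey this self-induced regularization, including the decomposition of an interpolant into a simple and a spiky part. We use the same decomposition, but our spiky part responds nonlinearly to the labels and so changes the loss. Shamir (2022) observed, for linear predictors, that benign overfitting can substitute one loss for another.

**Scale of initialization.** Large scale leads to the kernel regime in homogeneous models (Chizat et al., 2019; Woodworth et al., 2020). Our change of variables in Section 3 is of the mirror-flow type used by Woodworth et al. for diagonal networks. Liu et al. (2020) stressed that small parameter movement does not imply a constant kernel. Mehta et al. (2021) found empirically that a large first layer promotes memorization.

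**Beyond the kernel regime.** Exact asymptotics are known for one gradient step (Ba et al., 2022), for bounded width and time (Celentano et al., 2021), and for quadratic networks with $n\asymp d^2$ (Erba et al., 2025; Martin et al., 2026). Montanari and Urbani (2025) study long training times with methods from physics. We know of no published exact risk for the end point of the unregularized flow of a nonlinear network with $n\asymp d\asymp h$, other than those of predictors linear in the labels.

**M-estimation.** The proportional asymptotics of M-estimators are due to El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis et al. (2018). Bean et al. (2013) showed that least squares is optimal among them for Gaussian noise. For $\ell_\infty$ constraints see Sifaou et al. (2021) and Yi and Neykov (2021). Appendix B.4 adapts these ideas to losses that vary with $n$. Our contribution is the reduction of the network to such an estimator.

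## 2 Preliminaries: Saturated Two-layer Network

The network, the training loss and the flow are
$$f(x)=\sum_{j=1}^h a_j\phi(\langle w_j,x\rangle),\qquad L=\frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2,\qquad \dot W=-\nabla_WL,$$
with fixed $a_j\in\{\pm h^{-1/2}\}$. Write $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. Throughout, $d/n\to\gamma_1$ and $h/n\to\gamma_2$ in $(0,\infty)$.

**(A1) Inputs.** The $x_i$ are i.i.d. $\mathcal N(0,I_d)$.

**(A2) Labels.** $y_i=\langle x_i,\beta\rangle+\varepsilon_i$ with $\|\beta\|$ fixed. The $\varepsilon_i$ are independent of $X$ and are i.i.d. copies of a centered variable $\varepsilon$ of variance $\sigma^2\in(0,\infty)$.

**(A3) Activation.** $\phi(z)=bz+\psi(z)$ with $b>0$. The function $\psi$ is odd, bounded and $C^2$. Its derivative is positive, is non-increasing on $[0,\infty)$, and satisfies $|\psi''|\le C\psi'$.

**(A4) Symmetric initialization.** The width $h$ is even. The $w_j(0)$, $j\le h/2$, are i.i.d. $\mathcal N(0,s^2I_d)$ and independent of the data, and $a_{j+h/2}w_{j+h/2}(0)=-a_jw_j(0)$.

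Assumption (A4) is the doubling trick also used by Ba et al., and it makes $f\equiv0$ initially. Examples of (A3) are $\psi=\tanh$ and $\psi=\arctan$. Adding a linear term to a sigmoid is a recommendation of LeCun et al. (1998). All results also hold for the network $\langle\theta,x\rangle+\sum_ja_j\psi(\langle w_j,x\rangle)$, whose skip connection $\theta$ is trained jointly from zero.

The risk is $R(f)=\mathbb E_x(f(x)-\langle\beta,x\rangle)^2$. Limits of random quantities are in probability.

## 3 Warm-up: One Training Sample

This section is heuristic, except for the definitions and Lemma 1. Take one sample $x$, drop the linear term, and let all $a_j$ be positive. After a linear change of time, each pre-activation obeys $\dot z_j=r\,\psi'(z_j)$, where $r$ is the residual. With $\lambda=\int r\,dt$, the solution is $z_j=Z(z_j(0),\lambda)$, where
$$J(z)=\int_0^z\frac{du}{\psi'(u)},\qquad Z(z,\lambda)=J^{-1}(J(z)+\lambda).$$
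Near the origin there are $\sqrt h/\kappa$ initial pre-activations per unit length. The output is therefore close to $g(\lambda)$, where
$$\kappa=s\sqrt{\frac{2\pi d}{h}},\qquad H(\lambda)=\int_{\mathbb R}\big[\psi(Z(z,\lambda))-\psi(z)\big]dz,\qquad g=\frac H\kappa .$$

**Lemma 1.** *The function $H$ is odd, strictly increasing and Lipschitz, with $H'(0)>0$ and $|H(\lambda)|\le C|\lambda|^{1/2}$. As $\lambda\to\infty$, $H(\lambda)\sim2\psi(\infty)J^{-1}(\lambda)$.*

Thus $H(\lambda)\sim\log\lambda$ for tanh, and $H(\lambda)\asymp\lambda^{1/3}$ for arctan.

Now restore the linear term and take $n$ samples. If the samples did not interfere, the outputs would be $\langle x_i,\theta\rangle+g(\lambda_i)$. The linear part is fitted much faster than the rest, which forces $X\lambda\approx0$. At interpolation we would get $\sum_ix_i\,g^{-1}(y_i-\langle x_i,\theta\rangle)=0$. This is the optimality condition for the strictly convex loss
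$$\rho_\kappa(q)=\int_0^qH^{-1}(\kappa u)\,du. \tag{1}$$

## 4 The Implicit Loss

In the proportional limit the samples do interfere. Each neuron is unsaturated on about $\sqrt n$ of them, and all these pre-activations move by a non-negligible amount. The heuristic nevertheless gives the right answer in the following range of scales.

**(A5) Scale.** $\kappa\ge n^{-\zeta}$ and $\kappa=o(H(n^\zeta))$, where $\zeta>0$ is an absolute constant fixed in the proof.

Every fixed $s>0$ satisfies (A5). So does $1\le s=o(\log n)$ for tanh. For arctan, so does the initialization $s=d^{\epsilon/2}$ of Ba et al. when $\epsilon$ is small.

**Theorem 2.** *Assume (A1), (A3)–(A5) and $\gamma_1\ne1$, and fix $M>0$. With probability tending to one, the following holds for all $y$ with $\|y\|\le M\sqrt n$. The flow converges to a network $\hat f$ with zero training loss, its weights satisfy $\|\widehat W-W(0)\|_F\le n^{-2/3}\|W(0)\|_F$, and*
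$$\mathbb E_x\big(\hat f(x)-\langle\hat\theta,x\rangle\big)^2\le n^{-1/100},\qquad
\hat\theta=\begin{cases}\arg\min_\theta\sum_i\rho_\kappa(y_i-\langle x_i,\theta\rangle),&\gamma_1<1,\\ X(X^\top X)^{-1}y,&\gamma_1>1.\end{cases}$$

*Remark.* The labels may depend on $X$ in any way, so the theorem also covers nonlinear teachers.

*Remark.* The proof of Theorem 8 of Ba et al. requires the least eigenvalue of the tangent kernel to be of order $d$. In our setting with $\gamma_1<1$ it is $o(d)$, as one sees by testing on $\ker X$.

## 5 The Population Risk

From now on $\gamma_1<1$. A *loss* is an even, strictly convex $C^1$ function $\rho$ with $\rho(0)=0$. Let $G\sim\mathcal N(0,1)$ be independent of $\varepsilon$, and let $Q$ range over square-integrable functions of $(\varepsilon,G)$. For $\Phi(Q)=\mathbb E\rho(Q)$ or $\Phi(Q)=\|Q\|_\infty$, consider the convex problem
$$\min_{\tau\ge0,\;Q}\ \Phi(Q)\qquad\text{subject to}\qquad\|\varepsilon+\tau G-Q\|_{L^2}\le\sqrt{\gamma_1}\,\tau. \tag{2}$$

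**Lemma 3.** *The minimum in (2) is positive and attained, and the minimizing $\tau$ is unique.*

Call this minimizer $\tau(\rho)$. Write $\tau_p$ for the loss $|q|^p$ and $\tau_\infty$ for the supremum norm. In particular $\tau_2^2=\sigma^2\gamma_1/(1-\gamma_1)$, the least squares risk.

### 5.1 Fixed Scale

**Theorem 4.** *Assume (A1)–(A4) with $s$ fixed. Then*
$$R(\hat f)\to\mathcal R\Big(s\sqrt{2\pi\gamma_1/\gamma_2}\Big),\qquad\text{where }\ \mathcal R(\kappa)=\tau(\rho_\kappa)^2.$$
*The function $\mathcal R$ is continuous.*

### 5.2 Vanishing and Diverging Scale

Say that $\psi'$ has *tail index* $k\in[1,\infty]$ if $\psi'(az)/\psi'(z)\to a^{-k}$ as $z\to\infty$, for every $a>1$. The index is $2$ for arctan and $\infty$ for tanh.

**Theorem 5.** *Assume (A1)–(A5).*

*(i) If $s\to0$, then $R(\hat f)\to\tau_2^2$. Also $\mathcal R(\kappa)\to\tau_2^2$ as $\kappa\to0$.*

*(ii) Let $\psi'$ have tail index $k$. If $s\to\infty$, then $R(\hat f)\to\tau_{k+2}^2$. Also $\mathcal R(\kappa)\to\tau_{k+2}^2$ as $\kappa\to\infty$.*

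### 5.3 Comparing Widths

At fixed $s$, wide networks ($\gamma_2\to\infty$) have the risk of least squares, and narrow ones ($\gamma_2\to0$) have that of $\ell_{k+2}$ regression. Which is better depends on the noise.

**Corollary 6 (width helps).** *For Gaussian noise, $\mathcal R(\kappa)>\tau_2^2$ for every $\kappa>0$, and $\tau_p>\tau_2$ for every $p\in(2,\infty]$. Moreover,*
$$\tau_\infty^2=\frac{\sigma^2\omega}{\gamma_1-\omega},\qquad\text{where }\ \omega=\mathbb E(|G|-t)_+^2\ \text{ and }\ \Pr(|G|>t)=\gamma_1.$$

So the risk depends on $\gamma_2$ for every activation in (A3). For tanh and $n=2d$, its limits are about $1.49\sigma^2$ for narrow networks and $\sigma^2$ for wide ones.

**Corollary 7 (width hurts).** *Let $\varepsilon=\pm\sigma$ with equal probability. Then $\tau_\infty=0$ if and only if $\gamma_1\le1/2$. In that case, for $\psi=\tanh$ and $1\ll s\ll\log n$, the interpolating network has $R(\hat f)\to0$. In contrast, if $\beta$ is uniform on a sphere of fixed positive radius, no predictor that is linear in $y$ has risk tending to zero.*

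The last statement covers every kernel regression whose kernel and ridge are chosen without the labels. The threshold $n=2d$ is the classical one for random half-spaces (Wendel, 1962).

**Corollary 8 (multiple descent).** *There is an activation satisfying (A3) for which both $\tau_2^2$ and $\tau_\infty^2$ are limit points of $\mathcal R(\kappa)$ as $\kappa\to\infty$. For Gaussian noise and $s=1$, its limiting risk has infinitely many local maxima as a function of $\gamma_2$.*

These peaks are finite, and the network interpolates on both sides of each one.

## 6 Discussion and Future Works

The risk of first-layer training is not always independent of the width. At weights of order one, the width determines how many neurons are available to memorize each sample. This sets the price of a large residual, and hence the loss that the linear part minimizes.

The exponents $\zeta$ and $1/100$ are not optimized. For exponentially saturating $\psi$ our proof stops at $s=o(\log n)$. We expect the $\ell_\infty$ limit to persist at $s=d^{\epsilon/2}$ for small $\epsilon$, but we have not proved this. We also leave open independent initialization without (A4), and training of both layers.

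## A Background

Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one.

### A.1 Gaussian Matrices

The singular values of an $m\times m'$ standard Gaussian matrix, $m\ge m'$, lie within $\sqrt{m'}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Let $X_I$ denote the columns of $X$ indexed by $I$. Union bounds over $I$ give the following, w.h.p.

**(E1)** $\|X\|\le C\sqrt n$, and $\|X_I^\top X_I/d-\mathrm{Id}\|\le C\sqrt{|I|\log n/n}$ whenever $|I|\le n^{9/10}$. If $\gamma_1>1$, then $\|Xu\|\ge c\sqrt n\|u\|$ for all $u$.

**(E2)** If $\gamma_1<1$, there is $\delta_0>0$ such that $\|X_Iu\|\ge c\sqrt n\|u\|$ and $\|X_{I^c}^\top v\|\ge c\sqrt n\|v\|$ for all $u,v$ and all $|I|\le\delta_0n$.

Since $X_Iu_I=Xu-X_{I^c}u_{I^c}$, (E2) implies
$$\|u\|\le C\big(\|u_{I^c}\|+\|Xu\|/\sqrt n\big)\qquad(u\in\mathbb R^n,\ |I|\le\delta_0n). \tag{3}$$
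If $I$ indexes the $\lfloor\delta_0n\rfloor$ largest entries of $u$ in absolute value, then $\|u_{I^c}\|\le C\|u\|_1/\sqrt n$. Applying this to $u$ and to $X^\top v$ gives
$$\sqrt n\|u\|\le C(\|u\|_1+\|Xu\|),\qquad n\|v\|\le C\|X^\top v\|_1. \tag{4}$$

### A.2 Gaussian Comparison

Let $\mathbf G\in\mathbb R^n$ and $\mathbf G'\in\mathbb R^d$ be independent standard Gaussian vectors. For compact sets $S_v,S_u$ and continuous $\Psi$, put
$$P=\min_{S_v}\max_{S_u}\big[-u^\top X^\top v+\Psi(v,u)\big],\qquad P'=\min_{S_v}\max_{S_u}\big[\|v\|\langle\mathbf G,u\rangle+\|u\|\langle\mathbf G',v\rangle+\Psi(v,u)\big].$$
The Gaussian min-max theorem (Thrampoulidis et al., 2015) states that $\Pr(P<t)\le2\Pr(P'\le t)$. If both sets are convex and $\Psi$ is convex-concave, then also $\Pr(P>t)\le2\Pr(P'\ge t)$.

Let $\mathcal K\subset\mathbb R^n$ be compact and convex, let $\mathcal T\subset[0,\infty)$ be compact, and condition on the noise vector $\boldsymbol\varepsilon$. Take $S_v=\{v:\|v\|\in\mathcal T\}$, let $S_u$ be the unit ball, and let $\Psi=\min_{q\in\mathcal K}\langle u,\boldsymbol\varepsilon-q\rangle$. Then
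$$P=\min_{S_v}\operatorname{dist}(\boldsymbol\varepsilon-X^\top v,\mathcal K),\qquad P'=\min_{\tau\in\mathcal T}\big(\operatorname{dist}(\boldsymbol\varepsilon+\tau\mathbf G,\mathcal K)-\tau\|\mathbf G'\|\big)_+.$$
Letting $t\downarrow0$, with $\mathcal T=[0,\tau]$ for the second bound, we obtain
$$\Pr\big(\exists v\in S_v:\ \boldsymbol\varepsilon-X^\top v\in\mathcal K\big)\le2\Pr\big(\exists\tau\in\mathcal T:\ \operatorname{dist}(\boldsymbol\varepsilon+\tau\mathbf G,\mathcal K)\le\tau\|\mathbf G'\|\big), \tag{5}$$
$$\Pr\big(\forall v:\ \boldsymbol\varepsilon-X^\top v\notin\mathcal K\big)\le2\Pr\big(\operatorname{dist}(\boldsymbol\varepsilon+\tau\mathbf G,\mathcal K)>\tau\|\mathbf G'\|\big). \tag{6}$$

## B Proof of Main Results

### B.1 Proof of Lemma 1

Monotonicity gives $z\psi'(z)\le\psi(\infty)$ for $z>0$. Hence
$$\psi'(z)\le C/|z|,\qquad |J(z)|\ge cz^2. \tag{7}$$
Tonelli's theorem and the symmetry $Z(-u,-\lambda)=-Z(u,\lambda)$ give
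$$H(\lambda)=\int\psi'(u)\,\big(Z(u,\lambda)-u\big)\,du.$$
Since $\partial_\lambda Z=\psi'(Z)\in(0,\psi'(0)]$, the function $H$ is odd and $C^1$, with $0<H'\le C$.

For $\lambda>0$ we have $Z(u,\lambda)-u\le2J^{-1}(\lambda/2)$. Indeed, among intervals of a given length, $J$ increases least on the centered one. With (7) this gives $H(\lambda)\le C\sqrt\lambda$. For fixed $u$, the difference $Z(u,\lambda)-J^{-1}(\lambda)$ is bounded because $J^{-1}$ is Lipschitz. Dominated convergence gives the asymptotic formula. ∎

### B.2 Proof of Theorem 2

Put $N=n^\zeta$ and $U=n^{1/12}$. By (A5) and Lemma 1, $1/N\le\kappa\le N$ for large $n$, and $g(N)\to\infty$.

We write $A\preceq B$ if $A\le CN^KB$, where $K$ is an absolute constant that does not depend on $\zeta$. Finitely many such bounds occur. We fix $\zeta$ so small that $(K+4)\zeta<10^{-4}$ for all of them.

As $\phi$ is odd, we may absorb the sign of $a_j$ into $w_j$. Then $a_j=h^{-1/2}$ and $w_{j+h/2}(0)=-w_j(0)$. Write $z_{ij}=\langle x_i,w_j\rangle$, with initial value $z^0_{ij}$, and $\Delta_{ij}=z_{ij}-z_{ij}^0$.

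**Step 1. The good event.** Besides (E1) and (E2), the following hold w.h.p.

**(E3)** For all $u\ge1$, each row and each column of $(z^0_{ij})$ has $\preceq\sqrt n\,u$ entries in $[-u,u]$. For every $i$ and every interval $I\subset[-U,U]$,
$$\big|h^{-1/2}\#\{j:z^0_{ij}\in I\}-|I|/\kappa\big|\preceq n^{-1/5}.$$

**(E4)** Uniformly over $j\neq j'\le h/2$, we have $\|w_j(0)\|=(1+o(1))s\sqrt d$, and the angle between $w_j(0)$ and $w_{j'}(0)$ tends to $\pi/2$.

Statement (E4) is standard Gaussian concentration. For (E3), condition on $x_i$. The first $h/2$ entries of row $i$ are i.i.d. $\mathcal N(0,s^2\|x_i\|^2)$, and the others are their negatives. The mean count in $I$ is $\sqrt h|I|/\kappa$, up to a relative error $\preceq n^{-1/2}$. By Bernstein's inequality the deviation is $\preceq n^{1/4}U^{1/2}$, simultaneously for all rows and all intervals with endpoints on a grid of mesh $1/n$. Monotonicity extends this to all intervals. The upper bounds follow in the same way for dyadic $u\le\sqrt n$, conditioning on $w_j(0)$ for columns.

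The rest of the proof is deterministic on (E1)–(E4).

**Step 2. Energy bounds.** Let $r_i=y_i-f(x_i)$. Measure time in units of $n\sqrt h/d$, so that
$$\dot w_j=\frac1d\sum_ir_i\phi'(z_{ij})x_i,\qquad\frac{d}{dt}\frac{\|r\|^2}2=-\Gamma^2,\qquad\Gamma^2:=\frac d{\sqrt h}\|\dot W\|_F^2.$$
The energy identity shows that the flow exists for all time. Define
$$\lambda=\int_0^tr,\qquad\theta=\frac b{\sqrt h}\sum_jw_j,\qquad q_i=\frac1{\sqrt h}\sum_j\big[\psi(z_{ij})-\psi(z^0_{ij})\big].$$
By (A4), $r=y-X^\top\theta-q$.

Let $T=\sup\{t:\int_0^t\|r\|\le N^4\sqrt n\}$. We take $t<T$ until we have shown that $T=\infty$. Since $\int\Gamma^2/\|r\|\le\|y\|$, Cauchy–Schwarz gives $(\int_0^t\Gamma)^2\le\|y\|\int_0^t\|r\|$. Therefore
$$\int_0^t(\Gamma+\|r\|)\preceq\sqrt n,\qquad\|\lambda\|\preceq\sqrt n,\qquad\int_0^t\|\dot W\|_F\preceq n^{1/4},\qquad\sum_{i,j}\Delta_{ij}^2\preceq n^{3/2}. \tag{8}$$

**Step 3. The samples decouple.** Let
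$$\mathcal A(t)=\{(i,j):\min(|z_{ij}|,|z^0_{ij}|)\le n^{1/3}\},\qquad\mathcal S=\{(i,j):|z^0_{ij}|\le U\}\subset\mathcal A(t).$$
A pair in $\mathcal A$ has $|z^0_{ij}|\le2n^{1/3}$ or $|\Delta_{ij}|\ge n^{1/3}$. By (E3) and (8), each row and each column of $\mathcal A$ has $\preceq n^{5/6}$ elements.

Put $\xi_{ij}=r_i\psi'(z_{ij})$, and split $\xi=\xi'+\xi''$ into its parts on and off $\mathcal A$. By (7), $\|\xi''\|_F^2\le Cn^{1/3}\|r\|^2$. With $\nu=bXr/\sqrt d$, and $\xi_j$ the $j$-th column of $\xi$,
$$\sqrt d\,\dot w_j=\nu+X\xi'_j/\sqrt d+X\xi_j''/\sqrt d. \tag{9}$$
Column sparsity and (E1) give $\sum_j\|X\xi_j'\|^2/d=(1+o(1))\|\xi'\|_F^2$. Row sparsity gives $\|\sum_j\xi'_j\|\preceq n^{5/12}\|\xi'\|_F$. Expanding the square, we get
$$\sum_j\big\|\nu+X\xi_j'/\sqrt d\big\|^2\ge\tfrac12\big(h\|\nu\|^2+\|\xi'\|_F^2\big).$$
Together with (9), this yields
$$h\|\nu\|^2+\|\xi'\|_F^2\le4\sqrt h\,\Gamma^2+Cn^{1/3}\|r\|^2. \tag{10}$$
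In particular, by (8),
$$\|X\lambda\|\le C\sqrt d\int_0^t\|\nu\|\preceq n^{3/4}. \tag{11}$$

For $(i,j)\in\mathcal S$ define the interference $\eta_{ij}=\int_0^t(\dot z_{ij}-\xi_{ij})$. By (9),
$$\dot\eta_{ij}=\langle x_i,\nu\rangle/\sqrt d+\big((X^\top X/d-\mathrm{Id})\xi_j'\big)_i+(X^\top X\xi''_j)_i/d.$$
Bound the first term by row sparsity, the second by column sparsity and (E1), and the third by $\|X\|$. Then (10) gives
$$\sum_{\mathcal S}\dot\eta_{ij}^2\preceq n^{5/6}\|\nu\|^2+n^{-1/6}\|\xi'\|_F^2+n^{1/3}\|r\|^2\preceq n^{1/3}(\Gamma^2+\|r\|^2).$$
Let $\eta^*_{ij}=\int_0^t|\dot\eta_{ij}|$ and $A_i=\int_0^t|r_i|$. Minkowski's inequality, (8) and (E3) give
$$\sum_{\mathcal S}(\eta_{ij}^*)^2\preceq n^{4/3},\qquad\sum_{\mathcal S}(1+A_i)^2\preceq n^{3/2}U.$$
If $\eta^*_{ij}(t)\le1$, then, because $\log\psi'$ is Lipschitz, on $[0,t]$ we have
$$\frac d{dt}J(z_{ij}-\eta_{ij})=r_i\frac{\psi'(z_{ij})}{\psi'(z_{ij}-\eta_{ij})}=r_i\big(1+O(\eta_{ij}^*(t))\big).$$
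Since $J^{-1}$ is Lipschitz, it follows that
$$m_{ij}:=\min\{1,|z_{ij}-Z(z^0_{ij},\lambda_i)|\}\le C\eta^*_{ij}(1+A_i).$$
This bound is trivial when $\eta^*_{ij}>1$. By Cauchy–Schwarz,
$$h^{-1/2}\sum_{\mathcal S}m_{ij}\preceq n^{23/24}. \tag{12}$$

**Step 4. The response of each sample.** We claim that $e=q-g(\lambda)$, with $g$ applied entrywise, satisfies
$$\|e\|\preceq n^{1/2-1/96}. \tag{13}$$
Let $B_i=\sum_j\Delta_{ij}^2$. For every $u\ge1$,
$$\sum_{j:|z^0_{ij}|>u}|\psi(z_{ij})-\psi(z^0_{ij})|\preceq B_i/u^2+(\sqrt nB_i/u)^{1/2}. \tag{14}$$
To see this, note that at most $4B_i/u^2$ terms have $|\Delta_{ij}|>u/2$. By (7), each remaining term is at most $C|\Delta_{ij}|/|z^0_{ij}|$. Dyadic summation of (E3) gives $\sum_{j:|z^0_{ij}|>u}|z^0_{ij}|^{-2}\preceq\sqrt n/u$, and Cauchy–Schwarz proves (14).

We pass from $q_i$ to $g(\lambda_i)$ in four moves, recording each error summed over $i$.

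1. Discard the pairs outside $\mathcal S$. By (14) with $u=U$ and (8), the error is $\preceq n^{23/24}$.
2. Replace $z_{ij}$ by $Z(z_{ij}^0,\lambda_i)$. By (12), the error is $\preceq n^{23/24}$.
3. Replace the normalized sum by $\kappa^{-1}\int_{-U}^U$. The integrand is a difference of two bounded monotone functions, so by (E3) the error is $\preceq n^{4/5}$.
4. Extend the integral to $\mathbb R$. If $\psi'(0)|\lambda_i|\le U/2$, the added integrand is at most $C|\lambda_i|/z^2$, because $\partial_\lambda\psi(Z)=\psi'(Z)^2$. Otherwise the added integral is at most $|H(\lambda_i)|\le C\lambda_i^2/U$. The error is $\preceq n/U$.

Hence $\|e\|_1\preceq n^{23/24}$.

Next use (14) with $u=(1+B_i/\sqrt n)^{1/3}$, and count the remaining terms by (E3). This gives $|q_i|\preceq u$, so $\sum_i|q_i|^3\preceq n$. By Lemma 1, also $\sum_i|g(\lambda_i)|^3\preceq\sum_i|\lambda_i|^{3/2}\preceq n$. The inequality $\|e\|^4\le\|e\|_1\sum_i|e_i|^3$ now proves (13). We have also shown that $\|q\|\preceq\sqrt n$.

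**Step 5. Convergence for $\gamma_1<1$.** By (4), $\langle u,y\rangle\le C_1(\|u\|_1+\|Xu\|)$ for all $u\in\mathbb R^n$. For large $n$ we have $g(N)\ge C_1+1$, and so $\langle u,g(u)\rangle\ge(C_1+1)(\|u\|_1-nN)$. Using (4) again,
$$\langle u,y-g(u)\rangle\le-c\sqrt n\|u\|+C(nN+\|Xu\|). \tag{15}$$
By (E2), $\|\theta\|\le C\|y-r-q\|/\sqrt n\preceq1$. Thus (8), (11), (13) and (15) give
$$\frac d{dt}\frac{\|\lambda\|^2}2=\langle\lambda,y-g(\lambda)\rangle-\langle X\lambda,\theta\rangle-\langle\lambda,e\rangle\le-c\sqrt n\|\lambda\|+CnN.$$
Since $\lambda(0)=0$, we conclude that $\|\lambda\|\le CN\sqrt n$.

Let $I$ be the set of $i$ for which $|\lambda_i|>C_2N$ or $h^{-1/2}\sum_{j:(i,j)\in\mathcal S}m_{ij}>n^{-1/48}$. For a large constant $C_2$, Markov's inequality and (12) give $|I|\le\delta_0n$.

The $\lambda$-derivative of $1/\psi'(Z(z,\lambda))$ is $-\psi''(Z)/\psi'(Z)$, which is bounded. So $\psi'(Z(z,\lambda_i))\ge c/N$ for $|z|\le1$ and $i\notin I$. As $(\psi')^2$ is bounded and Lipschitz, (E3) gives, for $i\notin I$,
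$$h^{-1/2}\sum_{j:|z^0_{ij}|\le1}\psi'(z_{ij})^2\ge\frac c{\kappa N^2}-Cn^{-1/48}\ge\frac{c'}{N^3}.$$
Divide (10) by $\sqrt h$ and apply (3):
$$4\Gamma^2+Cn^{-1/6}\|r\|^2\ge\|\nu\|^2+c'N^{-3}\|r_{I^c}\|^2\ge cN^{-3}\|r\|^2.$$
Therefore $\|r(t)\|\le\|y\|e^{-ct/N^3}$ on $[0,T)$, and $\int_0^T\|r\|\le CN^3\sqrt n$. This forces $T=\infty$. By (8) the path of $W$ has finite length, so it converges, and $r\to0$.

**Step 6. The limit of the linear part.** Evaluate all quantities at $t=\infty$.

For $\gamma_1<1$, let $\hat q=y-X^\top\hat\theta$ and $\hat\lambda=g^{-1}(\hat q)=\rho_\kappa'(\hat q)$. Optimality gives $X\hat\lambda=0$, so $\langle\hat\lambda,y-g(\hat\lambda)\rangle=0$. By (15), $\|\hat\lambda\|\preceq\sqrt n$. Hence $\|\hat q\|\preceq\sqrt n$ and $\|\hat\theta\|\preceq1$.

Now $g(\lambda)-g(\hat\lambda)=X^\top(\hat\theta-\theta)-e$. Since $g$ is increasing and $CN$-Lipschitz,
$$\|g(\lambda)-g(\hat\lambda)\|^2\le CN\big[\langle X\lambda,\hat\theta-\theta\rangle-\langle\lambda-\hat\lambda,e\rangle\big]\preceq n^{1-1/96}.$$
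By (E2) and (13), $\|\theta-\hat\theta\|^2\preceq n^{-1/96}$.

For $\gamma_1>1$, (E1) and (10) give $\Gamma^2\ge c\sqrt h\|r\|^2$ on $[0,T)$. So again $T=\infty$, the flow converges and $r\to0$, now with $\|\lambda\|\le C$. By (13), $\|q\|\preceq n^{1/2-1/96}$. Both $\theta$ and $\hat\theta$ lie in the range of $X$, and $X^\top(\hat\theta-\theta)=q$. The same bound on $\|\theta-\hat\theta\|$ follows.

**Step 7. Fresh inputs.** Let $\delta_j=\hat w_j-w_j(0)$ and $w_j^u=w_j(0)+u\delta_j$. By (8), $\sum_j\|\delta_j\|^2\preceq\sqrt n$. With (E4), this proves the bound on the movement of the weights. Moreover,
$$\hat f(x)-\langle\theta,x\rangle=\int_0^1h^{-1/2}\sum_j\psi'(\langle w_j^u,x\rangle)\langle\delta_j,x\rangle\,du.$$
Fix $u$ and expand the second moment of the integrand over pairs $j,j'$.

The pairs with $j\equiv j'\pmod{h/2}$ contribute at most $Ch^{-1}\sum_j\|\delta_j\|^2\preceq n^{-1/2}$. For any other pair, (E4) and $\|\delta_j\|=o(s\sqrt d)$ show that $(\langle w_j^u,x\rangle,\langle w_{j'}^u,x\rangle)$ has density $\preceq1/n$. Since $\int(\psi')^{3/2}<\infty$, Hölder's inequality with exponents $(3/2,6,6)$ bounds the corresponding expectation by $\preceq n^{-2/3}\|\delta_j\|\|\delta_{j'}\|$. These pairs contribute $\preceq n^{-2/3}\sum_j\|\delta_j\|^2\preceq n^{-1/6}$.

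Combining this with Step 6 gives $\mathbb E_x(\hat f(x)-\langle\hat\theta,x\rangle)^2\preceq n^{-1/96}$, which proves the theorem. ∎

*Skip connection.* In that model put $\nu=Xr/\sqrt d$. The dissipation is $\Gamma^2=\sqrt h\|\nu\|^2+dh^{-1/2}\|\dot W\|_F^2$, and $\nu$ is absent from (9). So (8) and (10) still hold, and the rest of the proof is unchanged.

### B.3 Proof of Lemma 3

Write $Y_\tau=\varepsilon+\tau G$. Taking $\tau=1$ and clipping $Y_1$ at a high level gives a strictly feasible pair with bounded $Q$.

Along a minimizing sequence, $\mathbb E|Q|$ is bounded. If $\tau\to\infty$ along a subsequence, then $Q/\tau\to0$ in probability, and Fatou's lemma applied to the constraint gives $1\le\gamma_1$, which is false. So $\tau$ and $\|Q\|_{L^2}$ are bounded. Weak compactness and lower semicontinuity show that the minimum $\ell_*$ is attained.

As $Q=0$ is infeasible, $\ell_*>0$. The constraint is tight at every minimizer, since otherwise we could shrink $Q$.

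If two values of $\tau$ were optimal, convexity would make a whole interval optimal. For a loss $\rho$, strict convexity makes $Q$ the same throughout this interval. Then $\mathbb E(Y_\tau-Q)^2-\gamma_1\tau^2$ is a quadratic with leading coefficient $1-\gamma_1$ that vanishes on an interval, which is impossible.

For the supremum norm, tightness would give $\mathbb E(|Y_\tau|-\ell_*)_+^2=\gamma_1\tau^2$ on an interval. The left side integrates a function of quadratic growth against the $\mathcal N(0,\tau^2)$ density, so it is analytic in $\tau>0$. It is asymptotic to $\tau^2$ as $\tau\to\infty$, a contradiction.

Finally, for $\rho(q)=q^2$, problem (2) reduces to minimizing $\sqrt{\sigma^2+\tau^2}-\sqrt{\gamma_1}\tau$. This gives the stated value of $\tau_2$. ∎

### B.4 Proof of Theorems 4 and 5

**Proposition 9.** *Assume (A1), (A2) and $\gamma_1<1$. Let $\hat\theta$ be the M-estimator for a deterministic loss $\rho_n$.*

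*(a) If $\rho_n'/\rho_n'(1)\to\rho'$ pointwise for a loss $\rho$, then $\|\hat\theta-\beta\|\to\tau(\rho)$.*

*(b) If $\rho_n'(a)/\rho_n'(a')\to\infty$ for all $a>a'>0$, then $\|\hat\theta-\beta\|\to\tau_\infty$.*

*Proof.* Normalize $\rho_n'(1)=1$. Let $\ell_*$ and $\tau_*$ be the value and the minimizer of the relevant problem (2). Put $\hat v=\hat\theta-\beta$ and $\hat q=\boldsymbol\varepsilon-X^\top\hat v$.

**Step 1. A competitor.** Fix $\delta>0$. Mix an optimal pair with a strictly feasible one, and then clip at a high level. This gives a strictly feasible $(\tau,Q)$ with $Q$ bounded and $\Phi(Q)<\ell_*+\delta$.

Let $\mathcal K$ be the cube $\{\|q\|_\infty\le\|Q\|_\infty\}$, intersected in case (a) with $\{n^{-1}\sum_i\rho(q_i)\le\ell_*+\delta\}$. By the law of large numbers, w.h.p. the vector $(Q(\varepsilon_i,\mathbf G_i))_i$ lies in $\mathcal K$ and within distance $\tau\|\mathbf G'\|$ of $\boldsymbol\varepsilon+\tau\mathbf G$. By (6), w.h.p. there is $q^\circ=\boldsymbol\varepsilon-X^\top v^\circ\in\mathcal K$.

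**Step 2. Constraints on $\hat q$.** We show that for each integer $m\ge1$, w.h.p.,
$$\hat q\in\mathcal K_m:=\Big\{q:\ n^{-1}\sum_i\chi_m(q_i)\le\ell_m\Big\}, \tag{16}$$
with $\chi_m$ and $\ell_m$ defined as follows.

In case (a), let $\ell_m=\ell_*+1/m$, and let $\chi_m$ equal $\rho$ on $[-m,m]$ and follow its tangents outside. The monotone functions $\rho_n'$ converge locally uniformly. Hence
$$n^{-1}\sum_i\rho_n(\hat q_i)\le n^{-1}\sum_i\rho_n(q_i^\circ)\le\ell_*+\delta+o(1).$$
Uniformly in $q$, we have $\rho_n(q)\ge\chi_m(q)-o(1)|q|$ and $|q|\le1+\rho_n(q)$. Taking $\delta<1/m$ proves (16).

In case (b), let $\ell_m=1/m$ and $\chi_m(q)=(|q|-\ell_*)_+$. Optimality gives $\sum_i\rho_n'(\hat q_i)(\hat q_i-q_i^\circ)=0$, so $\sum_i\rho_n'(|\hat q_i|)(|\hat q_i|-\ell_*-\delta)\le0$. Separating positive and negative terms,
$$\rho_n'(\ell_*+2\delta)\sum_i(|\hat q_i|-\ell_*-2\delta)_+\le n(\ell_*+\delta)\,\rho_n'(\ell_*+\delta).$$
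Taking $2\delta<1/m$ proves (16).

In both cases, (16) with $m=1$ gives $\|\hat q\|_1\le Cn$. By (4), $\|\hat v\|\le C_0$ w.h.p.

**Step 3. Excluding other radii.** The closed convex sets $\mathcal C_m=\{Q:\mathbb E\chi_m(Q)\le\ell_m\}$ decrease to $\mathcal C=\{Q:\Phi(Q)\le\ell_*\}$. By weak compactness, $D_m(\tau)=\operatorname{dist}(Y_\tau,\mathcal C_m)$ increases to $D(\tau)=\operatorname{dist}(Y_\tau,\mathcal C)$. By Lemma 3, $D(\tau)>\sqrt{\gamma_1}\tau$ for $\tau\ne\tau_*$.

Fix $\delta'>0$ and let $\mathcal T=\{\tau\in[0,C_0]:|\tau-\tau_*|\ge\delta'\}$. By Dini's theorem, some $m$ satisfies $D_m(\tau)\ge\sqrt{\gamma_1}\tau+c$ on $\mathcal T$. For every $\mu\ge0$,
$$\frac1n\operatorname{dist}(\boldsymbol\varepsilon+\tau\mathbf G,\mathcal K_m)^2\ge\frac1n\sum_i\min_{q\in\mathbb R}\big[(\varepsilon_i+\tau\mathbf G_i-q)^2+\mu\chi_m(q)\big]-\mu\ell_m.$$
The right side converges by the law of large numbers. The supremum of its limit over $\mu$ equals $D_m(\tau)^2$ by Lagrange duality, since $Q=0$ satisfies the constraint of $\mathcal C_m$ strictly.

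Thus $n^{-1/2}\operatorname{dist}(\boldsymbol\varepsilon+\tau\mathbf G,\mathcal K_m)\ge D_m(\tau)-o_P(1)$. This holds uniformly on $\mathcal T$, because w.h.p. both sides are $2$-Lipschitz in $\tau$. As $\|\mathbf G'\|/\sqrt n\to\sqrt{\gamma_1}$, (5) and (16) show that $\|\hat v\|\notin\mathcal T$ w.h.p. ∎

**Continuity.** If a sequence of losses $\rho^{(m)}$ satisfies hypothesis (a) or (b), then
$$\tau(\rho^{(m)})\to\tau(\rho)\qquad\text{or}\qquad\tau(\rho^{(m)})\to\tau_\infty, \tag{17}$$
respectively. Indeed, part (a) applies to each fixed $\rho^{(m)}$. So if $m(n)$ runs through the integers slowly enough, the estimator for $\rho^{(m(n))}$ satisfies $\|\hat\theta-\beta\|-\tau(\rho^{(m(n))})\to0$. Applying the proposition to this sequence of losses gives (17).

**Conclusion.** Under (A2), $\|y\|\le M\sqrt n$ w.h.p. for some $M$. By Theorem 2, $\sqrt{R(\hat f)}-\|\hat\theta-\beta\|\to0$. It remains to check the hypotheses of Proposition 9 for $\rho_\kappa'(q)=H^{-1}(\kappa q)$. Note that $\tau(\rho)$ does not change when $\rho$ is multiplied by a positive constant.

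If $\kappa$ converges in $(0,\infty)$, then (a) holds by continuity of $H^{-1}$. If $\kappa\to0$, it holds with $\rho'(q)=q$, because $H'(0)>0$.

If $\kappa\to\infty$, Lemma 1 gives
$$H^{-1}(\kappa q)=J\Big((1+o(1))\frac{\kappa q}{2\psi(\infty)}\Big),\qquad q>0. \tag{18}$$
By l'Hôpital's rule, $J(az)/J(z)\to a^{k+1}$ for $a>1$. Since $J$ is monotone, (18) gives (a) with $\rho'(q)=q^{k+1}$ on $q>0$ when $k<\infty$. It gives (b) when $k=\infty$.

The statements about $\mathcal R$ follow from (17). ∎

### B.5 Proof of Corollaries 6–8

**Corollary 6.** Use $D$ and $\mathcal C$ from B.4, and put $S^2=\sigma^2+\tau^2$. If $\tau_*=0$, then $\varepsilon\in\mathcal C$. The variable $\sigma Y_\tau/S$ has the same law as $\varepsilon$, so it also lies in $\mathcal C$. Then $D(\tau)=O(\tau^2)$, contradicting $D(\tau)\ge\sqrt{\gamma_1}\tau$.

So $\tau=\tau_*$ is an interior minimizer of $D(\tau)-\sqrt{\gamma_1}\tau$, with $D(\tau)>0$. Let $Q$ be the projection of $Y=Y_\tau$ onto $\mathcal C$, and let $V=Y-Q$. The distance to a convex set is differentiable outside the set, so
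$$\mathbb E[VG]=\sqrt{\gamma_1}\,\|V\|_{L^2}=\gamma_1\tau.$$
Either $Q+\mu\rho'(Q)=Y$ for some multiplier $\mu>0$, or $Q$ is $Y$ clipped at $\pm\ell_*$. In both cases $V$ is a function of $Y$. Hence
$$\mathbb E[VG]=\tau\,\mathbb E[VY]/S^2\le\tau\|V\|_{L^2}/S.$$
This gives $\tau^2/S^2\ge\gamma_1$, that is, $\tau\ge\tau_2$.

Equality requires $Q$ to be a nonzero multiple of $Y$. This is impossible for clipping, and otherwise it forces $\rho'$ to be linear. That excludes $p>2$. It also excludes $\rho_\kappa$, whose derivative grows at least quadratically by Lemma 1.

For clipping, Gaussian integration by parts gives $\mathbb E[VG]=\tau\Pr(|Y|>\ell_*)$, so $\ell_*/S=t$. The tight constraint reads $S^2\omega=\gamma_1\tau^2$, which is the stated formula. ∎

**Corollary 7.** The pair $(\tau,Q)=(0,\varepsilon)$ is feasible with cost $\sigma$. If $\tau>0$ and $|Q|\le\sigma$, then
$$\mathbb E(Y_\tau-Q)^2\ge\mathbb E(|Y_\tau|-\sigma)_+^2>\tau^2/2.$$
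So $\tau_\infty=0$ when $\gamma_1\le1/2$.

The middle expression is asymptotic to $\tau^2/2$ as $\tau\to0$. For $\gamma_1>1/2$, clipping at $\pm\sigma$ is therefore strictly feasible for small $\tau$. Then $\ell_*<\sigma$, which excludes $\tau=0$. The claim about tanh follows from Theorem 5.

Now take a predictor that is linear in $y$, with coefficients depending on $X$ and on independent randomness. Its $L^2$ projection onto linear functions is $\langle By,x\rangle$ for a matrix $B$, so its risk is at least $\|By-\beta\|^2$. The mean of this quantity over $\beta$ and the noise is
$$\frac{\|\beta\|^2}d\|BX^\top-I_d\|_F^2+\sigma^2\|B\|_F^2\ge c.$$
The inequality holds on (E1), because $\sqrt d\le\|BX^\top-I_d\|_F+C\sqrt n\|B\|_F$.

Linear forms in $(\beta,\boldsymbol\varepsilon)$ have kurtosis at most $3$. So the second moment of $\|By-\beta\|^2$ is at most three times its squared mean. By the Paley–Zygmund inequality, the risk exceeds $c/2$ with conditional probability at least $1/12$. ∎

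**Corollary 8.** Let $\psi'(z)=e^{-V(|z|)}$, where $V$ is smooth, vanishes near $0$ and satisfies $0\le V'\le1$. For $m\ge3$, on the interval $[m!+1,(m+1)!]$, take $V'=1$ if $m$ is even and $V'=0$ if $m$ is odd. For large $m$ we have $V\ge(m-1)!/2$ on $[m!,(m+1)!]$. So $\psi'$ is integrable and (A3) holds.

Put $z_m=m!\sqrt m$ and $\kappa_m=2\psi(\infty)z_m$. Along odd $m$, $J(az_m)/J(z_m)\to a$ for every $a>0$. Along even $m$, $J(az_m)/J(a'z_m)\to\infty$ for all $a>a'>0$. By (18) and (17), $\mathcal R(\kappa_m)$ tends to $\tau_2^2$ along odd $m$ and to $\tau_\infty^2$ along even $m$.

For Gaussian noise these limits differ, by Corollary 6. The continuous function $\gamma_2\mapsto\mathcal R(\sqrt{2\pi\gamma_1/\gamma_2})$ therefore has infinitely many local maxima. ∎
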